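# The Directional Constraint Qualification in Locally Star-Shaped Optimization: Thresholds and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kabgani and Soleimani-damaneh derived KKT conditions for locally star-shaped feasible sets under a directional constraint qualification (DCQ). It lies between Slater's condition with nondegeneracy and Cottle's condition. We study both gaps, assuming that the active constraints have bounded upper regular convexificators and that the inactive ones are upper semicontinuous. For constraints of Baire class one, the three conditions coincide. Beyond this class, whether Cottle's condition implies DCQ depends on the size of the set $U$ of directions of the convexificators. For Borel feasible sets that are locally star-shaped at every point, the implication holds if $U$ has upper box dimension less than one, and it has a counterexample whenever $U$ has Hausdorff dimension greater than one. For everywhere semilocally convex constraints it is guaranteed exactly when $U$ is countable, and for arbitrary constraints exactly when $U$ is finite.

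**Key words:** *constraint qualification, convexificator, locally star-shaped set, semilocal convexity, Hausdorff dimension*

**Mathematics Subject Classification:** *90C26, 90C46, 49J52, 28A78*

## 1 Introduction

Lasserre [11] showed that KKT conditions characterize optimality in differentiable convex minimization even if the convex feasible set is described by nonconvex functions. He required Slater's condition and nonvanishing active gradients. Nonsmooth versions are due to Dutta and Lalitha [3] and Martínez-Legaz [14], and the qualifications available for smooth constraints are compared in [1].

Kabgani and Soleimani-damaneh [7] passed to locally star-shaped feasible sets and possibly discontinuous constraints. For this purpose they introduced the directional constraint qualification (DCQ). Let $U$ be the set of unit vectors along the elements of the active convexificators. DCQ asks for a feasible point $y$ such that some copy $y+\varepsilon U$ is also feasible. They proved

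$$\text{Slater + nondegeneracy}\ \Longrightarrow\ \text{DCQ}\ \Longrightarrow\ \text{Cottle},$$

and gave an example against each converse [7, Examples 4.1 and 5.4]. Both examples have an inactive constraint that is not upper semicontinuous, so their necessary optimality conditions apply to neither. The examples therefore do not show what DCQ gains or loses in the setting where it is used.

We study this question under the hypotheses of [7, Theorem 5.2] other than DCQ. All three conditions turn out to coincide for closed feasible sets, for constraints of Baire class one, and for constraints with bounded upper regular convexificators throughout a neighborhood. Both converses fail in Baire class two. For instance, in dimension at least four one can change the second-order cone constraint at no more than six points of each line so that DCQ fails for every choice of upper regular convexificator. Semilocal convexity, Cottle's condition and the KKT characterization all survive this change.

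Our main result locates the threshold behind this example. For Borel feasible sets that are locally star-shaped at every point, Cottle's condition implies DCQ if $U$ has upper box dimension below one. The implication fails for some constraint whenever $U$ has Hausdorff dimension above one. Without measurability we obtain two exact criteria in terms of the cardinality of $U$.

The closest work on the geometric side concerns the Erdős similarity problem, surveyed in [6]. Null sets meeting every affine copy of a Cantor set are constructed in [18, 19, 20]. A null set is not enough here, because the deleted points must spare an initial segment of *every* relevant ray. Our construction combines two known uses of randomly selected cubes: hitting all copies of a set [10, 19] and avoiding prescribed tuples [2]. The transfinite arguments follow ideas of Mazurkiewicz [16] and Miller [17].

Section 2 fixes the setting, and Section 3 treats the cases in which the three conditions coincide. Borel feasible sets are studied in Section 4 and general ones in Section 5, which ends with a summary table. Section 6 lists the cases left open.

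## 2 Preliminaries

Let $n\ge2$, let $g_1,\dots,g_m:\mathbb R^n\to\mathbb R$, and put
$$K=\{x: g_i(x)\le0,\ i=1,\dots,m\}.$$
Fix $\bar x\in K$ such that $I=\{i:g_i(\bar x)=0\}$ is nonempty. The norm is Euclidean and $B(x,r)$ is a closed ball.

**Definition 2.1** ([4]). A set $S$ is *locally star-shaped* at $x\in S$ if, for each $z\in S$, we have $x+\lambda(z-x)\in S$ for all small $\lambda>0$. A function $h$ is *semilocally convex* (SLC) at $x$ if, for each $z$ in its domain,
$$h(x+\lambda(z-x))\le(1-\lambda)h(x)+\lambda h(z)\quad\text{for all small }\lambda>0.$$

**Definition 2.2** ([5, 7]). A closed set $\partial^*h(x)$ is an *upper regular convexificator* (URC) of $h$ at $x$ if, for all $d\in\mathbb R^n$,
$$h^+(x;d):=\limsup_{t\downarrow0}\frac{h(x+td)-h(x)}t=\sup_{\zeta\in\partial^*h(x)}\langle\zeta,d\rangle.$$

Our standing hypothesis is the following.

**(H)** $K$ is locally star-shaped at $\bar x$, each $g_i$ with $i\in I$ has a given bounded URC at $\bar x$, and each $g_i$ with $i\notin I$ is upper semicontinuous at $\bar x$.

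The set $\Gamma=\bigcup_{i\in I}\partial^*g_i(\bar x)$ is then nonempty and compact. Write
$$\Gamma^\circ=\{d:\langle\zeta,d\rangle\le0\ \ \forall\zeta\in\Gamma\},\qquad \Gamma^s=\{d:\langle\zeta,d\rangle<0\ \ \forall\zeta\in\Gamma\}.$$
The cone $\Gamma^s$ is open. If $0\notin\Gamma$, put $U=\{\zeta/\|\zeta\|:\zeta\in\Gamma\}$.

**Definition 2.3** ([7]). The four constraint qualifications at $\bar x$ are:

- SCQ (Slater): $\operatorname{int}K\ne\emptyset$.
- GLCQ (nondegeneracy): $0\notin\Gamma$.
- DCQ: $0\notin\Gamma$, and $y+\varepsilon U\subseteq K$ for some $y\in K$ and $\varepsilon>0$.
- CCQ (Cottle): $\Gamma^s\neq\emptyset$, or equivalently $0\notin\operatorname{conv}\Gamma$.

We use the implications SCQ+GLCQ $\Rightarrow$ DCQ $\Rightarrow$ CCQ from [7, Section 4].

**Definition 2.4.** A *Cottle set* is a nonempty compact $\Gamma\subset\mathbb R^n$ with $0\notin\operatorname{conv}\Gamma$. It is *safe* for a class of constraint systems if DCQ holds for every system in the class that satisfies (H) with this $\Gamma$.

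Parts (i) and (ii) of the next lemma are implicit in [7].

**Lemma 2.1.** *Assume (H).*

(i) *$K-\bar x\subseteq\Gamma^\circ$.*

(ii) *If $d\in\Gamma^s$, then $g_i(\bar x+td)<0$ for all $i$ and all small $t>0$.*

(iii) *If CCQ holds and $W$ is a neighborhood of $\bar x$, then $G=\{x\in W:g_i(x)<0\ \forall i\}$ is neither meager nor Lebesgue null.*

(iv) *If CCQ holds and $U$ is finite, then DCQ holds.*

*Proof.* For $x\in K$ and $i\in I$, local star-shapedness gives $g_i^+(\bar x;x-\bar x)\le0$, which proves (i). For $d\in\Gamma^s$ and $i\in I$, compactness gives $g_i^+(\bar x;d)<0$. Together with upper semicontinuity of the other constraints, this proves (ii). By (ii), the sets $k(G-\bar x)$, $k\in\mathbb N$, cover $\Gamma^s$, so (iii) follows. For (iv), choose $d\in\Gamma^s$ and $\eta>0$ with $d+\eta U\subseteq\Gamma^s$, and apply (ii) to these finitely many directions. □

We write $\dim_H$ and $\overline{\dim}_B$ for Hausdorff and upper box dimension, and $\mathcal H^s_\infty$ for Hausdorff content. The uniform probability on the unit sphere is $\sigma$, and $\pi_\theta$ is the orthogonal projection onto $\theta^\perp$. Besides standard facts on Borel and analytic sets and Baire classes [8], we need three results.

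**(F1)** [15, Theorem 8.8] If $E$ is a bounded Borel set with $\mathcal H^s_\infty(E)>0$, there is a probability measure $\nu$ with compact support in $E$ such that $\nu(B(x,r))\le C r^s/\mathcal H^s_\infty(E)$ for all $x$ and $r>0$. Here $C$ depends only on $n$.

**(F2)** [15, Theorem 9.7, with the Cauchy–Schwarz inequality] If $\nu$ is a probability measure with compact support $E$, then, with $c>0$ depending only on $n$,
$$\int\mathcal H^{n-1}(\pi_\theta E)\,d\sigma(\theta)\ge c\Big(\iint\|x-y\|^{1-n}d\nu(x)\,d\nu(y)\Big)^{-1}.$$

**(F3)** [9, 13] A real function $h$ is *quasi-continuous* if, for all $x$ and $\eta>0$, every neighborhood of $x$ contains a nonempty open set on which $|h-h(x)|<\eta$. A function on an open box that is quasi-continuous in each variable separately is quasi-continuous.

## 3 Cases in Which the Qualifications Coincide

We first observe that Cottle's condition amounts to replacing the interior in Slater's condition by the affine hull.

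**Proposition 3.1.** *Under (H), CCQ holds if and only if GLCQ holds and $\operatorname{aff}K=\mathbb R^n$.*

*Proof.* If $\operatorname{aff}K=\mathbb R^n$, the convex cone $\Gamma^\circ$ has an interior point by Lemma 2.1(i). Under GLCQ this point lies in $\Gamma^s$. The converse follows from Lemma 2.1(iii). □

**Remark 3.1.** Under (H), CCQ already suffices for the KKT characterization of [7, Corollary 5.5]; compare [12] for Lipschitz data. Let $f$ have a bounded URC at $\bar x$, and let its restriction to $K$ be SLC at $\bar x$. If $\bar x$ minimizes $f$ on $K$, then by Lemma 2.1(ii) no $d\in\Gamma^s$ has $f^+(\bar x;d)<0$. Hence $0\in\operatorname{conv}(\partial^*f(\bar x)\cup\Gamma)$. Since $0\notin\operatorname{conv}\Gamma$, there are $\lambda_i\ge0$ with
$$0\in\operatorname{conv}\partial^*f(\bar x)+\sum_{i\in I}\lambda_i\operatorname{conv}\partial^*g_i(\bar x).$$
The converse is [7, Theorem 5.4]. Thus the characterization is valid in all the counterexamples below.

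**Lemma 3.2.** *Let $h$ be a real function on an open interval. If $h^+(x;1)$ and $h^+(x;-1)$ are finite at every $x$, then $h$ is quasi-continuous.*

*Proof.* The hypothesis makes $h$ upper semicontinuous. Fix $x_0$, $\eta>0$ and an open interval $V\ni x_0$ so small that $h<h(x_0)+\eta$ on $V$. Put $c=h(x_0)-\eta$. We must find a subinterval of $V$ on which $h>c$.

Let $E$ be the closure in $V$ of $\{x\in V:h(x)>c\}$. The sets
$$A_k=\{x\in V: h(y)\le h(x)+k|y-x|\ \text{ for all } y\in V \text{ with } |y-x|<1/k\}$$
cover $V$, and they are closed in $V$ by upper semicontinuity. Baire's theorem gives $k$ and an open interval $V'\subseteq V$ of length less than $1/k$ with $\emptyset\neq E\cap V'\subseteq A_k$.

Thus $h$ is $k$-Lipschitz on $E\cap V'$, and $V'$ contains a point where $h>c$. On a small open interval $V''$ around this point, $h>c$ throughout $E\cap V''$.

Suppose $V''\not\subseteq E$. Then some component of $V''\setminus E$ has an endpoint $x\in E\cap V''$. On that component $h\le c<h(x)$, so one of $h^+(x;\pm1)$ equals $-\infty$. This contradiction gives $V''\subseteq E$, and so $h>c$ on $V''$. □

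**Theorem 3.3.** *Assume (H) and one of the following:*

(a) *$K$ is an $F_\sigma$ set, for instance a closed set;*

(b) *each active $g_i$ is of Baire class at most one, or has a bounded URC at every point of a neighborhood of $\bar x$.*

*Then CCQ, DCQ and SCQ+GLCQ are equivalent.*

*Proof.* It suffices to show that CCQ implies SCQ. In case (a), $K$ is a nonmeager $F_\sigma$ set by Lemma 2.1(iii), so it has an interior point.

In case (b), take a small open box $W$ around $\bar x$ on which the inactive constraints are negative. Each active $g_i$ is continuous at the points of a residual subset of $W$. For Baire class one this is Baire's theorem. For a function with bounded URCs, Lemma 3.2 and (F3) give quasi-continuity, so for each $k$ the open set where the oscillation is below $1/k$ is dense.

The nonmeager set $G$ of Lemma 2.1(iii) therefore contains a common continuity point of the active constraints. This point is interior to $K$. □

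## 4 Borel Feasible Sets

All our counterexamples have one constraint and $\bar x=0$. Given a Cottle set $\Gamma$ and a set $F\subseteq\mathbb R^n\setminus\{0\}$, define
$$\varphi(x)=\max_{\zeta\in\Gamma}\langle\zeta,x\rangle,\qquad g_F(x)=\begin{cases}\varphi(x),&x\notin F,\\ |\varphi(x)|+1,&x\in F.\end{cases}$$
The feasible set of $g_F\le0$ is $K=\Gamma^\circ\setminus F$.

**Lemma 4.1.** *Suppose that, for every $d$, we have $td\notin F$ for all small $t>0$.*

(i) *The system $g_F\le0$ satisfies (H) and CCQ at $0$, with URC $\Gamma$.*

(ii) *If $F$ meets each line in a finite set, then $g_F$ is SLC at every point of $\mathbb R^n$, and $K$ is locally star-shaped at each of its points.*

(iii) *If $F$ is an $F_\sigma$ set, then $g_F$ is of Baire class at most two and $K$ is Borel.*

(iv) *If $U$ has at least two points and $F$ meets every copy $y+\varepsilon U$, $\varepsilon>0$, that does not contain $0$, then DCQ fails at $0$.*

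*Proof.* Part (i) holds because $g_F(td)=t\varphi(d)$ for small $t>0$.

For (ii), let $z\ne x$. For small $\lambda>0$ the point $x_\lambda=x+\lambda(z-x)$ is not in $F$, so
$$g_F(x_\lambda)=\varphi(x_\lambda)\le(1-\lambda)\varphi(x)+\lambda\varphi(z)\le(1-\lambda)g_F(x)+\lambda g_F(z).$$
This gives both assertions.

For (iii), the indicator of $F$ is a pointwise limit of indicators of closed sets.

For (iv), only copies containing $0$ need attention. If $y+\varepsilon u=0$ and $u'\in U\setminus\{u\}$, then $\langle u',y+\varepsilon u'\rangle=\varepsilon(1-\langle u',u\rangle)>0$. Hence $y+\varepsilon u'\notin\Gamma^\circ$. □

**Example 4.1** (DCQ $\nRightarrow$ SCQ under (H)). Let $\Gamma$ be a single nonzero vector. By choosing one point in each rational ball in turn, construct a countable dense set $F\not\ni0$ with no three points collinear. Then $g_F$ is everywhere SLC and of Baire class at most two. DCQ holds by Lemma 2.1(iv), but $\operatorname{int}K=\emptyset$.

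To violate DCQ, the set $F$ must meet every copy of $U$ while remaining sparse on lines. The next theorem supplies such sets.

**Theorem 4.2.** *Let $\mu$ be a Borel probability measure on a compact set $U$, and let $s>0$. For each $i\in\mathbb N$, let $P_i$ be a nonempty compact subset of a Euclidean space, and let $\Phi_i:P_i\times U\to\mathbb R^n$ be continuous. Suppose there are constants $L_i>0$ such that, for all $p,p',u,x$ and $r>0$,*
$$\|\Phi_i(p,u)-\Phi_i(p',u)\|\le L_i\|p-p'\|,\qquad \mu\{u:\Phi_i(p,u)\in B(x,r)\}\le L_ir^s.\tag{4.1}$$
*Let $Z\subseteq(\mathbb R^n)^k$ consist of tuples with pairwise distinct entries. Suppose $Z$ is a countable union of compact sets, each of upper box dimension less than $ks$.*

*Then there are pairwise disjoint compact sets $F_i\subset\mathbb R^n$ such that $F_i$ meets $\Phi_i(p,U)$ for every $p\in P_i$, and no tuple of $Z$ has all its entries in $\bigcup_iF_i$.*

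*Proof.* Write $Z$ as an increasing union of compact sets $Z_j$ with $\overline{\dim}_BZ_j<ks$. Let $\mu_{i,p}$ be the image of $\mu$ under $\Phi_i(p,\cdot)$. Call an open set $O$ *$i$-large* if $\mu_{i,p}(O)>0$ for all $p\in P_i$.

*Claim.* Let $O_1,\dots,O_j$ be bounded open sets, with $O_i$ being $i$-large. Then there are $i$-large open sets $O_i'$ such that:

- $\operatorname{cl}O_i'\subseteq O_i$;
- the closures $\operatorname{cl}O_i'$ are pairwise disjoint;
- no tuple of $Z_j$ has all its entries in the union of these closures.

To prove the claim, put $O_i^\tau=\{x:\operatorname{dist}(x,\mathbb R^n\setminus O_i)>\tau\}$. The function $p\mapsto\mu_{i,p}(O_i^\tau)$ is lower semicontinuous by Fatou's lemma, and it increases to $\mu_{i,p}(O_i)$ as $\tau\downarrow0$. By compactness, we can fix $\tau>0$ with
$$\mu_{i,p}(O_i^\tau)>\tau\qquad(i\le j,\ p\in P_i).$$
Fix also $0<t<s$ and $\beta$ with $\overline{\dim}_BZ_j<\beta<kt$. Below, $\delta>0$ is small and the constants $c,C>0$ do not depend on it.

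Partition $\mathbb R^n$ into congruent half-open cubes of diameter $\delta$, and put $q=\delta^t$. Label the cubes independently. Each of the labels $1,\dots,j$ has probability $q$, and a cube is left unlabelled with probability $1-jq$. Call a labelled cube *isolated* if every other labelled cube is at distance greater than $3\delta$ from it.

Let $O_i'$ be the union of the open $\delta$-neighborhoods of the isolated cubes that have label $i$ and meet $O_i^\tau$. If $2\delta<\tau$, the first two properties hold for every labelling. We show that $i$-largeness and the third property hold with probability tending to one as $\delta\to0$.

Choose a $\delta/(2L_i)$-net of $P_i$ with at most $C\delta^{-C}$ points, and let $p$ belong to it. By (4.1), at least $c\delta^{-s}$ cubes $Q$ satisfy $\mu_{i,p}(Q\cap O_i^\tau)>0$. After decreasing $c$, we may select $c\delta^{-s}$ of them at mutual distances greater than $7\delta$. For these cubes, the events "$Q$ has label $i$ and is isolated" are independent. Each has probability at least $q(1-jq)^C\ge q/2$. The probability that none occurs is at most $\exp(-c\delta^{t-s}/2)$.

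By a union bound, with probability tending to one there is such a cube $Q$ for every $i\le j$ and every net point $p$. If $\|p'-p\|\le\delta/(2L_i)$, then $\Phi_i(p,u)\in Q$ implies $\Phi_i(p',u)\in O_i'$. Hence $\mu_{i,p'}(O_i')\ge\mu_{i,p}(Q)>0$, and $O_i'$ is $i$-large.

Next choose at most $C\delta^{-\beta}$ tuples of $Z_j$ so that every tuple of $Z_j$ is entrywise within $\delta$ of one of them. If the third property fails, then some chosen tuple has each entry within $2\delta$ of a labelled cube. By compactness, the entries of tuples in $Z_j$ are uniformly separated. For small $\delta$, these $k$ events are therefore independent, and each has probability at most $Cq$. The third property thus fails with probability at most $C\delta^{kt-\beta}$, which tends to zero. The claim follows.

Now apply the claim for $j=1,2,\dots$. At stage $j$, use the sets produced at the previous stage, together with an open ball $O_j\supseteq\Phi_j(P_j\times U)$. For each $i$ this gives a decreasing sequence of closures; let $F_i$ be their intersection. Each closure meets the compact set $\Phi_i(p,U)$, so $F_i$ does too. The $F_i$ are disjoint, and any given tuple of $Z$ with entries in $\bigcup_i F_i$ would be excluded at a sufficiently late stage. □

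**Theorem 4.3.** *Let $\Gamma$ be a Cottle set with $\dim_HU>1$, and let $k$ be an integer with*
$$k(\dim_HU-1)>2(n-1).$$
*There is an $F_\sigma$ set $F\not\ni0$, with fewer than $k$ points on each line, such that $g_F\le0$ satisfies (H) and CCQ at $0$ but not DCQ. The function $g_F$ is everywhere SLC and of Baire class two. Its feasible set is Borel and locally star-shaped at each of its points.*

*Proof.* Choose $s<\dim_HU$ with $ks>2n+k-2$. By (F1), $U$ carries a probability measure with $\mu(B(x,r))\le Cr^s$. The maps
$$\Phi_i((y,\varepsilon),u)=y+\varepsilon u,\qquad P_i=\{(y,\varepsilon):\|y\|\le i,\ 1/i\le\varepsilon\le i\},$$
satisfy (4.1).

Let $Z$ be the set of collinear $k$-tuples of distinct points. It is the image of an open subset of $\mathbb R^{2n+k-2}$ under the polynomial map
$$(a,b,t_3,\dots,t_k)\mapsto\big(a,\ b,\ a+t_3(b-a),\ \dots,\ a+t_k(b-a)\big).$$
Hence $Z$ is a countable union of compact sets of upper box dimension at most $2n+k-2$.

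Apply Theorem 4.2 and put $F=\bigcup_iF_i\setminus\{0\}$. The assertions follow from Lemma 4.1. By Theorem 3.3, $g_F$ cannot be of Baire class one. □

**Example 4.2** (The second-order cone). Let $n\ge4$ and $\Gamma=\{(w,-1):w\in\mathbb R^{n-1},\ \|w\|=1\}$. Then
$$\varphi(x)=\|(x_1,\dots,x_{n-1})\|-x_n,\qquad \dim_HU=n-2.$$
Theorem 4.3 applies with $k=7$, and with $k=3$ if $n\ge8$. So $g_F$ differs from $\varphi$ at no more than six points of each line, and at no more than two if $n\ge8$.

Every URC of $g_F$ at $0$ has support function $\varphi$. It is therefore compact with convex hull $\operatorname{conv}\Gamma$, and it contains the extreme points of that set, which form $\Gamma$. Thus DCQ fails for *every* choice of URC.

The next theorem shows that the value one in Theorem 4.3 cannot be lowered.

**Theorem 4.4.** *Let $K\subseteq\mathbb R^n$ be a Borel set of positive measure that is locally star-shaped at each of its points. If $A$ is compact and $\overline{\dim}_BA<1$, then $y+\varepsilon A\subseteq K$ for some $y$ and some $\varepsilon>0$.*

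*Consequently, a Cottle set with $\overline{\dim}_BU<1$ is safe for the systems whose feasible set is Borel and locally star-shaped at each of its points.*

*Proof.* We may assume $\emptyset\ne A\subseteq B(0,1)$. For $t>0$ put
$$N_t=\{(x,\theta):\|\theta\|=1,\ x+[0,t]\theta\not\subseteq K\},\qquad w_t(x)=\sigma\{\theta:(x,\theta)\in N_t\}.$$
The sets $N_t$ are analytic, hence measurable, and they decrease as $t\downarrow0$.

Fix $\theta$. Suppose $x\in K$ and the open ray from $x$ in direction $\theta$ meets $K$. By local star-shapedness, $(x,\theta)\notin N_t$ for small $t$. On each line parallel to $\theta$, at most one point of $K$ has no such further point. By Fubini's theorem, $w_{1/j}(x)\to0$ for almost every $x\in K$.

Choose such a point $x_0$ that is also a Lebesgue point of every $w_{1/j}$. Since $w_r\le w_{1/j}$ for $r\le1/j$, we obtain
$$\lim_{r\downarrow0}\int_{B(0,3)}w_r(x_0+rz)\,dz=0.\tag{4.2}$$

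Suppose that $K$ contains no copy of $A$, and put
$$F_r=\{z\in B(0,2):x_0+rz\notin K\}.$$
For every $y\in B(0,1)$, the set $y+A$ meets $F_r$. Hence $B(0,1)\subseteq F_r-A$.

Fix $s$ with $\overline{\dim}_BA<s<1$. For $0<\rho\le4$, the set $A$ is covered by $C\rho^{-s}$ balls of radius $\rho$. So $D-A$ has outer measure at most $C(\operatorname{diam}D)^{n-s}$ for every $D\subseteq B(0,2)$. Applying this to the members of any countable cover of $F_r$ gives $\mathcal H^{n-s}_\infty(F_r)\ge c>0$, uniformly in $r$.

By (F1), there is a probability measure $\nu_r$ with compact support $E_r\subseteq F_r$ and $\nu_r(B(x,\rho))\le C\rho^{n-s}$. Since $n-s>n-1$, summation over dyadic annuli bounds the double integral in (F2) uniformly in $r$. Hence
$$\int\mathcal H^{n-1}(\pi_\theta E_r)\,d\sigma(\theta)\ge c'>0\qquad\text{for all } r>0.\tag{4.3}$$

The set $E_r-[0,1]\theta$ lies in $B(0,3)$ and has volume at least $\mathcal H^{n-1}(\pi_\theta E_r)$. Each of its points $z$ satisfies $(x_0+rz,\theta)\in N_r$. By Fubini's theorem, the integral in (4.3) is at most the integral in (4.2). This is a contradiction.

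For the last assertion, $K$ has positive measure by Lemma 2.1(iii). Apply the first assertion to $A=U\cup\{0\}$. □

If local star-shapedness is required only at $\bar x$, the threshold drops from one to zero.

**Theorem 4.5.** *For the systems with a Borel feasible set, a Cottle set is safe if $U$ is countable, and is not safe if $\dim_HU>0$. In the second case there is a counterexample of Baire class two.*

*Proof.* Let $U$ be countable. By Lemma 2.1(iii), the Borel set $K$ is nonmeager, so it is residual in some ball $B(x_0,2\varepsilon)$. The points $y\in B(x_0,\varepsilon)$ with $y+\varepsilon(U\cup\{0\})\subseteq K$ then form a residual subset of that ball. This gives DCQ.

Now let $\dim_HU>0$. By (F1), there are $s>0$ and a probability measure on $U$ with $\mu(B(x,r))\le Cr^{2s}$. Put
$$\Phi_i(v,u)=\frac{v+u}{\|v+u\|},\qquad P_i=\{v:\|v\|\le i,\ \operatorname{dist}(-v,U)\ge1/i\}.$$
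The first condition in (4.1) is clear.

For the second, we may assume $r\le1$. The points $u$ with $\Phi_i(v,u)\in B(x,r)$ lie within $\rho=2(i+1)r$ of a line $-v+\mathbb R\theta$, where $\|\theta\|=1$. Write such a point as $u=u^\perp+\alpha\theta$ with $u^\perp\perp\theta$. Any two of them satisfy $\|u^\perp-u'^\perp\|\le2\rho$. Since they are unit vectors, $|\alpha^2-\alpha'^2|\le4\rho$. If $\alpha\alpha'\ge0$, this gives $|\alpha-\alpha'|\le2\sqrt\rho$. These points therefore form two sets of diameter at most $2\rho+2\sqrt\rho$, and their measure is at most $L_ir^s$ for a suitable $L_i$.

Apply Theorem 4.2 with $Z=\emptyset$, and define the $F_\sigma$ set
$$F=\bigcup_i\{x:\|x\|\ge1/i,\ x/\|x\|\in F_i\}.$$
Since the $F_i$ are disjoint, $F$ misses an initial segment of every ray from $0$.

Suppose $0\notin y+\varepsilon U$, and put $v=y/\varepsilon$. Choose $i$ so large that $v\in P_i$ and $\varepsilon\operatorname{dist}(-v,U)\ge1/i$. Some $u\in U$ has $\Phi_i(v,u)\in F_i$, and then $y+\varepsilon u\in F$. Lemma 4.1 and Theorem 3.3 complete the proof. □

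## 5 General Feasible Sets

In this section no measurability is assumed. The counterexamples use the axiom of choice.

**Theorem 5.1.** *A Cottle set is safe for the systems whose constraints are SLC at every point of $\mathbb R^n$ if and only if $U$ is countable.*

*Proof.* Suppose $U$ is uncountable. Being compact, it has cardinality $\mathfrak c$. Enumerate the copies $y+\varepsilon U$ by the ordinals below $\mathfrak c$. From each copy in turn, choose a new nonzero point lying on no line through two earlier points. This is possible because there are fewer than $\mathfrak c$ such lines, and each meets a sphere at most twice. The chosen points form a set $F$ with no three collinear, and Lemma 4.1 gives a counterexample.

Conversely, let $U$ be countable and consider a system in the class. The function $g=\max_ig_i$ is everywhere SLC. Let $a,b\in K$, and let $x\in[a,b]$ have $g(x)>0$. Applying semilocal convexity at $x$ towards $a$ and towards $b$ shows that $x$ is a strict local maximizer of $g$ on $[a,b]$. Any real function on an interval has at most countably many strict local maximizers. Hence
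$$[a,b]\setminus K\ \text{ is countable for all } a,b\in K.\tag{5.1}$$

Define *thin* subsets of an affine space $V$ by induction on its dimension. In dimension zero, only the empty set is thin. In positive dimension, $E$ is thin if, for every direction $d$, the lines parallel to $d$ that meet $E$ uncountably form a thin subset of the quotient $V/\mathbb Rd$. By induction, thinness is preserved by subsets, countable unions and affine isomorphisms, and no nonempty open set is thin.

We claim that $\Delta\setminus K$ is thin in $\operatorname{aff}\Delta$ for every simplex $\Delta$ with vertices in $K$. This is clear for a point. For the inductive step, fix a direction $d$ of $\operatorname{aff}\Delta$ and let $\pi$ be the quotient map. If a line parallel to $d$ meets $\Delta$ in a nondegenerate segment, each endpoint lies in a facet that is not parallel to $d$. By (5.1), the line can meet $\Delta\setminus K$ uncountably only if one endpoint is outside $K$. All such lines thus belong to $\bigcup_{\Delta'}\pi(\Delta'\setminus K)$, where $\Delta'$ runs over the facets not parallel to $d$. On each $\operatorname{aff}\Delta'$ the map $\pi$ is an affine isomorphism onto the quotient, so this union is thin. The claim follows.

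By Proposition 3.1, there is an $n$-simplex $\Delta$ with vertices in $K$. Choose a ball $B(x_0,2\varepsilon)\subseteq\Delta$. The set
$$\bigcup_{u\in U\cup\{0\}}\big((\Delta\setminus K)-\varepsilon u\big)$$
is thin, so it misses some $y\in B(x_0,\varepsilon)$. Then $y\in K$ and $y+\varepsilon U\subseteq K$. □

The last result needs a coloring lemma, proved by the classical closure method of [17].

**Lemma 5.2.** *Let $\mathcal A$ be a family of countably infinite sets such that any two distinct points lie together in at most countably many members. Then some map $c:\bigcup\mathcal A\to\mathbb N$ is unbounded on every member.*

*Proof.* We use induction on $\kappa=|\mathcal A|$. If $\mathcal A$ is countable, recursively choose distinct points $x_{A,l}\in A$ for $(A,l)\in\mathcal A\times\mathbb N$. Put $c(x_{A,l})=l$, and $c=1$ elsewhere.

Let $\kappa$ be uncountable. Call a subfamily $\mathcal B$ *closed* if it contains every member of $\mathcal A$ having two points in $\bigcup\mathcal B$. By the hypothesis, the smallest closed family containing a given $\mathcal B$ has cardinality at most $|\mathcal B|+\aleph_0$.

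Write $\mathcal A=\{A_\alpha:\alpha<\kappa\}$. Let $\mathcal B_\alpha$ be the smallest closed family containing $\{A_\beta:\beta<\alpha\}$, and put $X_\alpha=\bigcup\mathcal B_\alpha$. These families increase, are continuous at limit ordinals, and have cardinality below $\kappa$.

Each $A\in\mathcal B_{\alpha+1}\setminus\mathcal B_\alpha$ has at most one point in $X_\alpha$. The induction hypothesis applies to the family of the corresponding sets $A\setminus X_\alpha$, and it colors $X_{\alpha+1}\setminus X_\alpha$. These layers are disjoint, so the colorings combine into the required map. □

**Theorem 5.3.** *A Cottle set is safe for the class of all systems if and only if $U$ is finite.*

*Proof.* The finite case is Lemma 2.1(iv). Otherwise, choose distinct points $u_1,u_2,\dots\in U$. For $v\notin-U$, let $A_v$ be the set of lines $\mathbb R(v+u_j)$, $j\in\mathbb N$. It is infinite, since a line meets a sphere at most twice.

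If distinct lines $\ell,\ell'$ belong to $A_v$, then $v\in(\ell-u_j)\cap(\ell'-u_{j'})$ for some $j,j'$. Each of these intersections has at most one point, so only countably many $v$ are possible. By Lemma 5.2, there is a map $c$ from the lines through $0$ to $\mathbb N$ that is unbounded on every $A_v$. Put
$$F=\{x\ne0:\|x\|\ge1/c(\mathbb Rx)\}.$$
This set misses an initial segment of each ray from $0$.

If $0\notin y+\varepsilon U$, the norms $\|y+\varepsilon u_j\|$ are bounded away from zero, while $c$ is unbounded on $A_{y/\varepsilon}$. Hence $y+\varepsilon u_j\in F$ for some $j$. Lemma 4.1 applies. □

The table summarizes the results. Hypothesis (H) is assumed throughout, and $\Gamma$ is a Cottle set.

| Further assumption | $\Gamma$ is safe if | $\Gamma$ is not safe if | Theorem |
|---|---|---|---|
| $K$ is $F_\sigma$, or each active $g_i$ is Baire one or has bounded URCs near $\bar x$ | always | never | 3.3 |
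| $K$ is Borel and locally star-shaped at each of its points | $\overline{\dim}_BU<1$ | $\dim_HU>1$ | 4.3, 4.4 |
| $K$ is Borel | $U$ is countable | $\dim_HU>0$ | 4.5 |
| Each $g_i$ is SLC everywhere | $U$ is countable | $U$ is uncountable | 5.1 |
| None | $U$ is finite | $U$ is infinite | 5.3 |

## 6 Conclusions

Under (H), DCQ improves on Slater's condition with nondegeneracy only if the feasible set is not $F_\sigma$ and some active constraint is not of Baire class one. Beyond those cases, the table describes how far the implication DCQ $\Rightarrow$ CCQ of [7] can be reversed. Replacing DCQ by nondegeneracy together with $\operatorname{aff}K=\mathbb R^n$ preserves the KKT characterization and covers all our counterexamples.

The first, fourth and fifth rows of the table are complete. The second leaves open the sets with $\dim_HU\le1\le\overline{\dim}_BU$, including circular arcs. The third leaves open the uncountable sets of Hausdorff dimension zero.
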